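# Learning Kronecker-Structured Graphs When the Axes Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Product graphs describe a large network by two small ones. Guarantees for learning them from smooth signals assume that every node comes with its row and column index. We show that this indexing can be computed, even when the graph is only approximately a product. Our main result is a polynomial-time algorithm that takes an arbitrary unlabeled weighted graph and returns a Kronecker, strong or Cartesian product. Its error is within a constant factor of that of the best bounded-degree expanding product, under the best of all node orderings. In particular, such products can be decoded from a constant fraction of adversarial edge errors without labels. A second algorithm factors weighted graphs of arbitrary degree and spectral gap when the error at each node is small. As a consequence, sparse products on $p=p_1p_2$ nodes can be learned from $n\gtrsim\log p$ shuffled signals with error $\sqrt{(p_1+p_2)/n}$, and both bounds are optimal. Dense products can be learned from about $p^{3/2}$ shuffled signals, whereas general dense graphs need order $p^2$.

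## 1 INTRODUCTION

Graph signal processing (GSP) analyzes data through a graph on which the data are smooth, and that graph usually has to be learned. A product of two small graphs has few parameters and supports fast computation (Sandryhaila & Moura, 2014). The Kronecker product is of special interest because it reproduces features of real networks (Leskovec et al., 2010). Shi & Mishne (2025) study the learning of Kronecker and strong products from smooth signals. They state an error bound of order $\sqrt{(p_1+p_2)\log p/n}$, in which the sum of the factor sizes replaces their product.

Their estimator is told which node is $(i,a)$. This information is available for an electrode-by-time array. It is unavailable for the social and biological networks that motivate Kronecker graphs, where the indexing is one of $p!$ possibilities. Exact factorization algorithms can find it (Imrich, 1998), but one wrong edge can make a product prime, and estimated weights are never exact. Product structure has therefore been useful mainly when it was known in advance.

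This paper gives algorithms that discover the structure. The contributions are as follows.

- We give a constant-factor approximation for the nearest product under an unknown node ordering, relative to bounded-degree expanding products. The errors may be placed adversarially. To our knowledge, this is the first such guarantee with two unknown factors.
- We show that Kronecker and strong factorization of weighted graphs is stable under noise and computable in polynomial time, with no bound on the degrees or the spectral gap.
- We show that the statistical benefit of product structure survives when the nodes are shuffled. For dense graphs, the structure is found from polynomially fewer signals than unstructured estimation needs.

**Notations.** We write $[m]=\{1,\dots,m\}$. For matrices, $\|\cdot\|_1$ is the sum of the absolute entries, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_2$ is the operator norm. The Kronecker product and sum are $\otimes$ and $\oplus$. The symmetric difference of sets is $\triangle$, and $\lambda_2$ is the second smallest Laplacian eigenvalue.

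## 2 BACKGROUND

### 2.1 Graph Representations

A graph on a set $V$ of $p=p_1p_2$ nodes, with $p_1,p_2\ge2$, is a symmetric nonnegative matrix $W$ with zero diagonal. Its degree matrix is $D$ and its Laplacian is $L=D-W$.

**Definition 2.1.** An *arrangement* is a bijection $V\to[p_1]\times[p_2]$. The graph $W$ is a Cartesian, Kronecker or strong *product* if, in the coordinates of some arrangement, it equals respectively
$$W_1\oplus W_2,\qquad W_1\otimes W_2,\qquad (W_1+I)\otimes(W_2+I)-I$$
for graphs $W_1,W_2$. Such an arrangement is *valid*. An *$\ell$-fiber* is a maximal set of nodes that differ only in coordinate $\ell$.

Put $M=W$ for the Kronecker product and $M=W+I$ for the strong product. In both cases a valid arrangement gives $M=M_1\otimes M_2$. We assume that $M$ has no zero row.

**Definition 2.2.** The *overlap* of two nodes is the cosine of their rows,
$$K(u,v)=\frac{\langle M_u,M_v\rangle}{\|M_u\|\,\|M_v\|}.$$
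Nodes with equal rows are *twins*. The graph is *$\delta$-separated* if $K(u,v)\le1-\delta$ whenever $u$ and $v$ are not twins. It is *$\tau$-connected* if the pairs with $K(u,v)\ge\tau$ form a connected graph. Here $\delta,\tau\in(0,1]$.

Under a valid arrangement,
$$K((i,a),(j,b))=K_1(i,j)\,K_2(a,b),\tag{1}$$
where $K_\ell$ is the overlap of $M_\ell$. Projecting a pair onto a fiber therefore cannot decrease its overlap, and both factors inherit separation and $\tau$-connectivity. In a separated graph, the twin classes are the products of the twin classes of the factors.

Two arrangements are *equivalent* if they differ by relabeling $[p_1]$, relabeling $[p_2]$ and permuting twins. These operations preserve validity.

### 2.2 Shuffled Smooth Signals

As in Shi & Mishne (2025), smooth signals on a connected graph are independent vectors $x_1,\dots,x_n\sim\mathcal N(0,L^\dagger)$. We call them *shuffled* when they are indexed by $V$ and no arrangement is supplied. The sizes $p_1,p_2$ are treated as given, since one can try every divisor of $p$.

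## 3 LEARNING HIDDEN PRODUCT STRUCTURE

### 3.1 Fitting the Factors

Given an arrangement and a symmetric matrix $H$, we define the *fit* of $H$ as follows. For the Cartesian and strong products, average over fibers:
$$\widehat W_1(i,j)=\frac1{p_2}\sum_aH_{(i,a),(j,a)},\qquad \widehat W_2(a,b)=\frac1{p_1}\sum_iH_{(i,a),(i,b)}.\tag{2}$$
For the Kronecker product, form the matrix $R_{(i,j),(a,b)}=H_{(i,a),(j,b)}$, with $i\ne j$ and $a\ne b$. Let $r$ and $c$ be its row and column sums, and let $T$ be its total. The fit is
$$\widehat R=rc^{\mathsf T}/T.\tag{3}$$
Negative entries of $r$, $c$ or $\widehat W_\ell$ are replaced by zero, and $\widehat R=0$ if $T\le0$. It remains to find the arrangement.

### 3.2 Adversarial Errors

Color each edge of a Cartesian product by the coordinate that it changes. The colors at one node determine those at its neighbors. They cannot simply be propagated along paths, because a constant error rate corrupts most long paths. Instead we form a graph of all local colorings. The true coloring is an almost isolated expander inside this graph, and a semidefinite program finds every such expander.

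> **Algorithm 1** (details in Appendix A.1)
> 1. Merge approximate twins. Use the overlaps to build a skeleton that is close to a Cartesian product.
> 2. Solve the program (4) on the graph of local colorings. Each row of the solution gives a candidate edge coloring.
> 3. For each coloring, solve (4) on each color class to find the fibers, and intersect the two families of fibers.
> 4. Restore the twins, fit the factors and return the fit closest to the input.

### 3.3 Errors Bounded at Every Node

If all overlaps are nearly correct, propagation is exact. The difficulty is then that a node of high degree has exponentially many colorings. We reduce them to at most $p$ by a counting argument: more than $\log_2p$ independent directions would span a cube with more than $p$ corners.

> **Algorithm 2** (details in Appendix A.2)
> 1. Merge twins and choose a root. Find the nodes of large overlap with the root that have no intermediate node.
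> 2. Merge these nodes into at most $\log_2p$ groups, by attempting to build cubes on them.
> 3. For each 2-coloring of the groups, grow the two fibers through the root and complete the grid.

## 4 THEORETICAL RESULTS

We use the following assumptions on a product $W$, with one parameter $d\ge2$.

- **(A1)** Every node has at most $d$ neighbors, and the nonzero weights lie in $[1/d,d]$.
- **(A2)** A Kronecker or strong product is $1/d$-separated.
- **(A3)** We have $\lambda_2(L)\ge1/d$. For a Kronecker product, also $\lambda_{\min}(D+W)\ge1/d$.

The last condition says that the graph is not nearly bipartite. For unweighted graphs, (A1) implies (A2) with $2d+2$ in place of $d$. Thus all three products of unweighted bounded-degree two-sided expanders are covered. All proofs are in the appendix.

**Theorem 4.1 (Nearest product under an unknown ordering).** There are an absolute constant $C$ and a deterministic algorithm with the following property. Given any graph $H$, a product type and $p_1,p_2,d$, it runs in time $2^{d^C}p^C$. It returns a list of arrangements and a product $\widehat W$, together with the arrangement and factors of $\widehat W$. For every product $W$ of that type satisfying (A1)–(A3):

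(a) some listed arrangement agrees with a valid arrangement of $W$ on all but $d^C\|H-W\|_1$ nodes;

(b) $\|H-\widehat W\|_1\le d^C\|H-W\|_1$.

If only unweighted $W$ are considered, the output factors can be taken unweighted.

The ratio does not depend on $p$. An adversary may rewire an $\varepsilon$ fraction of the edges and erase all labels, and one listed arrangement still places all but $O_d(\varepsilon p)$ nodes correctly. The output factors are not required to satisfy (A1)–(A3).

Part (a) needs expansion. A square grid falls into $h\times h$ blocks after an $O(1/h)$ fraction of its edges is deleted, and the blocks can be reassembled in any order. When the error is small at every node, neither expansion nor sparsity is needed.

**Theorem 4.2 (Stable factorization).** Let $W$ be a $\delta$-separated, $\tau$-connected Kronecker or strong product, and let $k=\lfloor\log_2p\rfloor+1$. Suppose we are given $\delta,\tau,p_1,p_2$ and a symmetric matrix $\widetilde K$ with
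$$\max_{u,v}|\widetilde K(u,v)-K(u,v)|\le\eta:=\frac{\delta\tau^2}{240k}.$$
Then a deterministic algorithm, in time $p^{O(1)}$, lists at most $p$ arrangements that include every valid arrangement up to equivalence.

If each node has positive overlap with at most $h$ others, one may instead take $\eta=\delta\tau^2/240$, with list size $2^h$ and time $2^hp^{O(1)}$.

For a product of many factors, the list contains every way to group them into two factors of the given sizes.

**Corollary 4.3.** Let $W$ be a Kronecker product as in Theorem 4.2. Let $H$ be a graph with $\|H_u-W_u\|\le(\eta/4)\|W_u\|$ for every node $u$. From $H$ one can compute in polynomial time a Kronecker product $\widehat W$ with $\|H-\widehat W\|_1\le4\|H-W\|_1$.

We now return to signals. In the next two statements, $c$ and $C$ are positive constants that depend only on $d$.

**Theorem 4.4 (Learning from shuffled signals).** For fixed $d$, each of the following is achieved in polynomial time with probability at least $0.99$.

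(a) *Sparse products.* Let $W$ be a connected strong product, or a connected nonbipartite Kronecker product, satisfying (A1) and (A2). If $n\ge C\log p$, one finds at most $C$ arrangements that include a valid one, and a product whose Laplacian satisfies
$$\|\widehat L-L\|_F\le C\sqrt{\frac{p_1+p_2}{n}}.$$

(b) *Dense products.* Let $W$ be a $1/d$-separated, $1/d$-connected Kronecker product with $1/d\le p_1/p_2\le d$. Suppose its weights lie in $[0,1]$ and its weighted degrees are at least $p/d$. If $n\ge Cp^{3/2}\log^2p$, one finds at most $p$ arrangements that include a valid one, and a product with
$$\frac{\|\widehat W-W\|_F}{\|W\|_F}\le C\sqrt{\frac pn}.$$

(c) *Misspecified models.* Let the signals come from any connected graph $H$ satisfying (A1). If $n\ge C\log p$, one finds a product $\widehat W$ of any prescribed type such that
$$\|H-\widehat W\|_1\le C\big(\|H-W\|_1+p/\sqrt n\big)$$
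for every product $W$ of that type satisfying (A1)–(A3).

Part (a) assumes no spectral gap, so it includes strong products of paths and grids. Part (b) includes, with high probability, products of Erdős–Rényi graphs of comparable sizes and fixed edge probability $q\in(0,1)$. Their off-diagonal factor overlaps are all $q+o(1)$.

**Proposition 4.5 (Lower bounds).** Let $p\ge C$, and in (a) and (b) fix a product $W^0$ satisfying (A1)–(A3). Every estimator has the following errors with probability at least $1/2$.

(a) If the graph is a uniformly random relabeling of $W^0$ and $n\le c\log p$, then $\|\widehat L-L\|_F\ge c\sqrt p$.

(b) For a suitable small random perturbation of the factor weights of $W^0$, we have $\|\widehat L-L\|_F\ge c\sqrt{(p_1+p_2)/n}$, even if the arrangement and edges are known.

(c) If the graph has independent uniform weights in $\{1/2,1\}$ and $n\le cp^2$, then $\|\widehat W-W\|_F\ge c\|W\|_F$.

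So in the sparse case order $\log p$ signals are necessary, and beyond that point the missing labels cost only a constant factor. In the dense case the relative error tends to zero at sample sizes where no estimator for general graphs is consistent.

## 5 RELATED WORK

**Product Graph Learning.** Lodhi & Bajwa (2020), Kadambari & Chepuri (2021) and Shi & Mishne (2024; 2025) learn product graphs with a known arrangement. The nearest Kronecker product problem of Van Loan & Pitsianis (1993) also fixes the ordering. Our (A1) is stronger than the sparsity assumption of Shi & Mishne (2025). It makes the edge set recoverable, which is why Theorem 4.4(a) has no logarithm in the error. For random Kronecker graphs, Leskovec et al. (2010) sample node orderings by a Markov chain, and Liao et al. (2023) give an approximate inference method.

**Exact Factorization.** Feigenbaum & Schäffer (1992) factor connected graphs under the strong product. Imrich (1998) factors connected nonbipartite graphs under the Kronecker product. Both reduce to a Cartesian skeleton, and our skeleton is a weighted version of the one of Hammack & Imrich (2009). Transporting colors across squares is classical, and our corner identity is a multiplicative form of the Djoković–Winkler relation (see Feder, 1992). Sheridan et al. (2021) factor exact weighted Cartesian products. Without connectivity, Kronecker factorization is at least as hard as graph isomorphism (Calderoni et al., 2020).

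**Approximate Products.** Reaching a Cartesian product by the fewest insertions, or by the fewest deletions, is NP-hard (Feigenbaum & Haddad, 1989). Hellmuth et al. (2009; 2013) treat a fixed number of edits in polynomial time and give heuristics beyond that.

The closest result is due to Brakensiek & Davies (2022). They approximately factor $K_3\times G$ after a small constant fraction of the edges at each node is deleted. They need no assumption on $G$, so our theorems do not contain theirs. We allow two unknown factors, weights and insertions. Theorem 4.1 also allows nodes to be corrupted completely.

**Algorithms on Expanders.** Passing from local to global consistency by a spectral gap comes from work on unique games, as does the graph of local labels (Arora et al., 2008; Kolla, 2011). The program (4) is a standard type of clustering relaxation (Amini & Levina, 2018).

## 6 CONCLUSIONS

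Product structure can be found in polynomial time without node labels, and it keeps its statistical benefit. Several questions remain. Bipartite Kronecker products are outside our results. The running time in Theorem 4.1 is exponential in a power of $d$. We also do not know whether the exponent $3/2$ in Theorem 4.4(b) is optimal for efficient algorithms.

## References

- Amini, A. and Levina, E. On semidefinite relaxations for the block model. *Ann. Statist.*, 2018.
- Arora, S., Khot, S., Kolla, A., Steurer, D., Tulsiani, M. and Vishnoi, N. Unique games on expanding constraint graphs are easy. *STOC*, 2008.
- Brakensiek, J. and Davies, S. Robust factorizations and colorings of tensor graphs. arXiv:2207.08913, 2022.
- Calderoni, L., Margara, L. and Marzolla, M. Direct product primality testing of graphs is GI-hard. arXiv:2003.01591, 2020.
- Feder, T. Product graph representations. *J. Graph Theory*, 1992.
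- Feigenbaum, J. and Haddad, R. On factorable extensions and subgraphs of prime graphs. *SIAM J. Discrete Math.*, 1989.
- Feigenbaum, J. and Schäffer, A. Finding the prime factors of strong direct product graphs in polynomial time. *Discrete Math.*, 1992.
- Hammack, R. and Imrich, W. On Cartesian skeletons of graphs. *Ars Math. Contemp.*, 2009.
- Hellmuth, M., Imrich, W., Klöckl, W. and Stadler, P. Approximate graph products. *European J. Combin.*, 2009.
- Hellmuth, M., Imrich, W. and Kupka, T. Partial star products. arXiv:1303.6803, 2013.
- Imrich, W. Factoring cardinal product graphs in polynomial time. *Discrete Math.*, 1998.
- Kadambari, S. and Chepuri, S. Product graph learning from multi-domain data with sparsity and rank constraints. *IEEE Trans. Signal Process.*, 2021.
- Kelner, J., Koehler, F., Meka, R. and Moitra, A. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.
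- Kolla, A. Spectral algorithms for unique games. *Comput. Complexity*, 2011.
- Leskovec, J., Chakrabarti, D., Kleinberg, J., Faloutsos, C. and Ghahramani, Z. Kronecker graphs: an approach to modeling networks. *JMLR*, 2010.
- Liao, Z., Xia, Y., Niu, C. and Xiao, Y. Analysis and approximate inference of large random Kronecker graphs. arXiv:2306.08489, 2023.
- Lodhi, M. and Bajwa, W. Learning product graphs underlying smooth graph signals. arXiv:2002.11277, 2020.
- Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Sandryhaila, A. and Moura, J. Big data analysis with signal processing on graphs. *IEEE Signal Process. Mag.*, 2014.
- Sheridan, K., Berleant, J., Bathe, M., Condon, A. and Vassilevska Williams, V. Factorization and pseudofactorization of weighted graphs. arXiv:2112.06990, 2021.
- Shi, C. and Mishne, G. Learning Cartesian product graphs with Laplacian constraints. *AISTATS*, 2024.
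- Shi, C. and Mishne, G. Learning Kronecker-structured graphs from smooth signals. arXiv:2505.09822, 2025.
- Van Loan, C. and Pitsianis, N. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.
- von Rosen, D. Moments for the inverted Wishart distribution. *Scand. J. Statist.*, 1988.

## A Proof of Main Theorems

### A.1 Proof of Theorem 4.1

We first find hidden expanders, then decode Cartesian products, and finally reduce the other two products to that case. Graphs in the first two lemmas are unweighted.

**Lemma A.1.** Given a graph $\Gamma$, an integer $m$ and $\lambda\in(0,1]$, one can compute in polynomial time a set $B_x$ for each node $x$, with the following property. Let $F$ be any set of $m$ nodes, and let $S$ be any graph on $F$ with $\lambda_2\ge\lambda$. Let $e$ be the number of edges of $S$ missing from $\Gamma$, plus the number of edges of $\Gamma$ leaving $F$. Then
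$$\sum_{x\in F}|B_x\triangle F|\le16me/\lambda.$$

*Proof.* For $m=1$ take $B_x=\{x\}$. Otherwise solve
$$\min_Y\sum_{xy\in\Gamma}(1-Y_{xy})\quad\text{subject to}\quad Y\succeq0,\ \ Y_{xy}\ge0,\ \ Y_{xx}=1,\ \ \sum_yY_{xy}\le m\tag{4}$$
to additive accuracy $\zeta=\lambda/(16m)$. Put $B_x=\{y:Y_{xy}>1/2\}$.

Replace the $F\times F$ block of $Y$ by ones, and the blocks between $F$ and its complement by zeros. The result is feasible. Comparing objective values shows that the edges of $\Gamma$ inside $F$ cost at most $\zeta$ plus the number of edges leaving $F$. Hence $\sum_{xy\in S}(1-Y_{xy})\le e+\zeta$.

The matrix $Y$ is the Gram matrix of unit vectors, whose squared distances are $2(1-Y_{xy})$. Applying the spectral gap of $S$ to each coordinate of these vectors gives
$$\sum_{x,y\in F}(1-Y_{xy})\le2m(e+\zeta)/\lambda.$$
For $x\in F$, the row constraint gives $\sum_{y\notin F}Y_{xy}\le\sum_{y\in F}(1-Y_{xy})$. Each element of $B_x\triangle F$ contributes at least $1/2$ to one of these two sums. Therefore $\sum_{x\in F}|B_x\triangle F|\le8m(e+\zeta)/\lambda$. This proves the claim if $e\ge1$. If $e=0$, the left side is an integer smaller than one. ∎

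**Lemma A.2.** Let $S$ be a Cartesian product on $Q=[q_1]\times[q_2]$, with degrees at most $\Delta$ and $\lambda_2\ge1/\Delta$, where $\Delta\ge2$. Let $\widetilde S$ be another graph. Suppose that all but $t$ nodes of each graph belong to both graphs and have the same neighbors in both.

Given $\Delta,q_1,q_2$ and the unlabeled graph $\widetilde S$, one can list partial injections from its nodes to $Q$, in time $2^{O(\Delta)}$ times a polynomial. After relabeling $[q_1]$ and $[q_2]$, one of them places all but $\Delta^{O(1)}t$ nodes of $S$ correctly.

*Proof.* Here $\lesssim$ hides factors $\Delta^{O(1)}$. Isolate the nodes of $\widetilde S$ of degree above $\Delta$. Each is exceptional and has at most $\Delta$ nonexceptional neighbors. Then add isolated nodes or delete nodes, at most $t$ in all, to reach $|Q|$ nodes. For the analysis, identify the extra nodes with the missing nodes of $S$. We now have two graphs on $Q$, with degrees at most $\Delta$, that differ in $\lesssim t$ edges.

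**Step 1: colors.** A *label* at $u$ is a map $\sigma$ from the edges of $\widetilde S$ at $u$ to $\{1,2\}$. For an edge $uv$ with $\sigma(uv)=\ell$, define a label $T_{uv}\sigma$ at $v$ as follows. The edge $vz$ gets color $3-\ell$ if there is a 4-cycle $u,v,z,w$ with $\sigma(uw)=3-\ell$. Otherwise it gets color $\ell$.

Let $\Gamma$ have the pairs $(u,\sigma)$ as nodes. Join $(u,\sigma)$ and $(v,\sigma')$ if $uv\in\widetilde S$, $\sigma'=T_{uv}\sigma$ and $\sigma=T_{vu}\sigma'$. Each $(u,\sigma)$ has at most one neighbor above each $v$.

Let $\sigma_u$ color each true edge at $u$ by the coordinate that it changes, and false edges arbitrarily. Put $F=\{(u,\sigma_u):u\in Q\}$. Call $u$ *safe* if it and its neighbors have the same neighborhoods in both graphs. All but $\lesssim t$ nodes are safe.

For $i\ne j$ and $a\ne b$, the only possible common neighbors of $(j,a)$ and $(i,b)$ in $S$ are $(i,a)$ and $(j,b)$. Also, any two incident edges of different colors span a square. It follows that $T_{uv}\sigma_u=\sigma_v$ for adjacent safe nodes.

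Thus $F$, equipped with a copy of $S$, has $e\lesssim t$ in Lemma A.1. Apply that lemma with $m=|Q|$. Some $x\in F$ has $|B_x\triangle F|\lesssim t$.

Try every node $x$ of $\Gamma$. Give each $u$ a label occurring above it in $B_x$, or any label if there is none. Color each edge according to one of its endpoints. For the good choice of $x$, all but $\lesssim t$ edges receive their true color.

**Step 2: fibers.** The graph of color 1 differs in $\lesssim t$ edges from the disjoint union of the 1-fibers. If $q_1>1$, each fiber has $\lambda_2\ge1/\Delta$, since its Laplacian eigenvalues are eigenvalues of $S$. Apply Lemma A.1 with $m=q_1$ and sum over the fibers. Writing $F(x)$ for the fiber of $x$, we get
$$\sum_x|B_x\triangle F(x)|\le mt'\qquad\text{with }t'\lesssim t.$$
Call $x$ *good* if its term is at most $m/10$. At most $10t'$ nodes are bad. In the pseudometric $|B_x\triangle B_y|/m$, good nodes of the same fiber are within $1/5$, and good nodes of different fibers are at least $9/5$ apart.

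Repeatedly choose a remaining node whose ball of radius $1/5$ contains the most remaining nodes. Remove all remaining nodes within $2/5$ of it as one cluster. A cluster contains good nodes of at most one fiber.

Consider the first cluster that meets the good nodes of a given fiber. If its inner ball contains a good node, the cluster contains all good nodes of that fiber. Otherwise its inner ball consists of bad nodes. By the greedy choice, there are at least as many of them as there are good nodes in the fiber. Different fibers are charged to different clusters in this way.

Hence, apart from at most $20t'$ nodes, the clusters correspond one-to-one to fibers. Keeping the $q_2$ largest clusters discards at most $20t'$ nodes. This recovers the second coordinate, up to relabeling, for all but $\lesssim t$ nodes. Color 2 gives the first coordinate.

Finally, keep the nodes that are alone at their coordinate pair. Each wrong node displaces at most one correct node, which proves the lemma. ∎

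For the rest of this subsection, $\lesssim$ hides factors $d^{O(1)}$ and $\delta=1/d$. Let $W$ be a Kronecker or strong product satisfying (A1)–(A3), and put $\mathcal N(u)=\{y:M_{uy}>0\}$. Nonzero overlaps are at least $d^{-6}$. The twin classes have at most $d+1$ nodes each and form a grid $Q=[q_1]\times[q_2]$.

Fix $\theta\in[1-\delta/2,1]$. A *witness* for distinct classes $u,v$ is a class $z\notin\{u,v\}$ such that
$$\mathcal N(u)\cap\mathcal N(v)\subseteq\mathcal N(z)\qquad\text{and}\qquad K(u,z)K(z,v)\ge\theta K(u,v).\tag{5}$$
The *skeleton* $S_\theta$ joins the pairs that have positive overlap and no witness.

**Lemma A.3.** The skeleton is a Cartesian product on $Q$, with degrees at most $(d+1)^2$ and $\lambda_2\ge d^{-O(1)}$.

*Proof.* The degree bound follows from (A1). By (1), a pair $(i,a),(j,b)$ with $i\ne j$ and $a\ne b$ has the witness $(j,a)$.

Suppose a pair $u=(i,a)$, $v=(j,a)$ of positive overlap has a witness $z=(l,b)$. Then $l\notin\{i,j\}$. Otherwise $b\ne a$, and $K(u,z)K(z,v)=K_2(a,b)^2K(u,v)<\theta K(u,v)$. So $(l,a)$ is also a witness. Whether $(l,a)$ is a witness does not depend on $a$. The same holds in the other coordinate, so $S_\theta$ is a Cartesian product.

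We claim that the classes in each $\mathcal N(y)$ induce a connected subgraph. If two of them, $u$ and $v$, are not adjacent, then their witness $z$ lies in $\mathcal N(y)$. Moreover,
$$K(u,z),\ K(z,v)\ \ge\ \theta K(u,v)/(1-\delta)\ >\ K(u,v).$$
The claim follows by downward induction on the overlap.

Let $f$ be a function on $Q$, viewed also as a function on $V$. By the claim and (A1),
$$\mathcal E(f):=\sum_y\sum_{u,v\in\mathcal N(y)}(f(u)-f(v))^2\ \lesssim\sum_{uv\in S_\theta}(f(u)-f(v))^2.$$
For the strong product, $f^{\mathsf T}Lf\le d\,\mathcal E(f)$ because $u\in\mathcal N(u)$.

For the Kronecker product, let $A=D^{-1/2}WD^{-1/2}$. By (A1) and (A3), $I+A\succeq d^{-3}I$. Hence $I-A^2\succeq d^{-3}(I-A)$, and
$$f^{\mathsf T}Lf\le d^3f^{\mathsf T}(D-WD^{-1}W)f\le d^4\,\mathcal E(f).$$
In both cases, $f^{\mathsf T}Lf\ge d^{-1}\min_\mu\sum_{u\in Q}(f(u)-\mu)^2$. Combining these inequalities proves the gap. ∎

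**Proof of part (a).** Put $\varepsilon=\|H-W\|_1$. Set the entries of $H$ below $1/(2d)$ to zero, which at most doubles each entrywise error. Let $e_u$ be the resulting $\ell_1$ error in row $u$. Call $u$ *dirty* if $e_u>d^{-12}$. There are $\lesssim\varepsilon$ dirty nodes, and every other node has its true neighborhood. For the Cartesian product, Lemma A.2 applied to the support graphs finishes the proof. Now consider the other two products.

*The skeleton.* Compute overlaps $\widetilde K$ from the thresholded matrix, adding $I$ for the strong product. A zero row has overlap zero with all others. Take the components of $\{\widetilde K>1-\delta/2\}$ as estimated classes, and discard those with more than $d+1$ nodes. Represent each true or estimated class by its first node. Define $\widetilde S_\theta$ by (5), using the observed rows of the representatives.

Call $u$ *clean* if no dirty node is within distance four of it in $W$. All but $\lesssim\varepsilon$ nodes are clean. For nodes that are not dirty,
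$$|\widetilde K(u,v)-K(u,v)|\le2d(e_u+e_v)\le d^{-9}.$$
Within distance two of a clean node, the classes, their supports and the positivity of overlaps are therefore all correct. Only the comparison of $K(u,z)K(z,v)/K(u,v)$ with $\theta$ can be wrong.

The observed value of this ratio is off by $\lesssim e_u+e_v+e_z$. For $\theta$ uniform in $[1-\delta/2,1]$, the probability of a wrong comparison obeys the same bound. Each node occurs in $\lesssim1$ relevant triples. So for some $\theta$ there are $\lesssim\varepsilon$ wrong comparisons.

For that $\theta$, Lemma A.2 applies to $S_\theta$ and $\widetilde S_\theta$ with $t\lesssim\varepsilon$. The algorithm tries all $O(p^3)$ possible graphs $\widetilde S_\theta$ and all $q_1,q_2\le p$. In one of the resulting placements, all but $t_1\lesssim\varepsilon$ cells of $Q$ hold exactly their true class.

*Restoring twins.* The true class $(i,a)$ has size $\alpha_i\beta_a$, where $\alpha$ and $\beta$ list the class sizes of the factors. Some column $a_0$ has at most $t_1/q_2$ wrong cells. Guess $a_0$ and $\beta_{a_0}$. Let $\hat\alpha_i$ be the size of the class in cell $(i,a_0)$, divided by $\beta_{a_0}$ and rounded down. Then $\|\hat\alpha-\alpha\|_1\le(d+1)t_1/q_2$.

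Adjust $\hat\alpha$ by unit steps to a nonnegative integer vector with sum $p_1$. This at most doubles its error. Obtain $\hat\beta$ in the same way.

Divide $[p_1]\times[p_2]$ into blocks of shapes $\hat\alpha_i\times\hat\beta_a$. Put each class into its block when the sizes agree, and place the remaining nodes arbitrarily. All but $\lesssim t_1$ cells have the correct class and the correct two side lengths. On those cells the result agrees with a valid arrangement, since twins may be permuted freely. ∎

**Proof of part (b).** Return the matrix closest to the original $H$ among the zero matrix and the fits for all listed arrangements. If $\varepsilon>p$, the zero matrix suffices, because $\|H\|_1\le\varepsilon+d^2p$.

Otherwise take the arrangement from (a), and let $W'$ be the product of the true factors placed according to it. Rows of $W$ and $W'$ have sums at most $d^2$, so $\varepsilon':=\|H-W'\|_1\lesssim\varepsilon$.

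The averages (2) have $\ell_1$ errors at most $\varepsilon'/p_2$ and $\varepsilon'/p_1$. Their Cartesian product is within $2\varepsilon'$ of $W'$. Their strong product is within $2(1+d^2)\varepsilon'+\varepsilon'^2/p\lesssim\varepsilon$ of $W'$.

The map (3) fixes nonnegative rank-one matrices. Its derivative with respect to one entry is a sum of three matrices, each of $\ell_1$ norm one. It is therefore 3-Lipschitz on nonnegative matrices, and the Kronecker fit is within $3\varepsilon'$ of $W'$. The triangle inequality proves (b).

For unweighted $W$, round the factor estimates to $\{0,1\}$, which at most doubles their errors. In the Kronecker case use $r/m_2$ and $c/m_1$ as factor estimates, guessing the integers $m_\ell=\|W_\ell\|_1$. Their errors are at most $\varepsilon'/m_2$ and $\varepsilon'/m_1$. Since $m_1m_2\ge p$, the product again has error $\lesssim\varepsilon$. ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.3

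Clip $\widetilde K$ to $[0,1]$. Twins are exactly the pairs with $\widetilde K>1-\delta/2$, so we may merge them. A correct grid of twin classes determines the arrangement up to equivalence: the size of factor class $i$ is $p_2^{-1}$ times the total size of the classes $(i,a)$, and similarly for the second factor. We may thus assume that there are no twins, and look for all grids, of any shape, on which (1) holds.

We use the following comparison repeatedly.

$(*)$ If two overlaps satisfy $s\le(1-\delta)s'$ and $s'\ge\tau/2$, then their observed values satisfy $\tilde s'>\tilde s+2\eta$.

Define the *defect*
$$\operatorname{def}(z;u,v,w)=\max_y|K(z,y)K(u,y)-K(v,y)K(w,y)|.$$
The observed defect, computed from $\widetilde K$, differs from it by at most $4\eta$. Put $\xi=\delta\tau^2/20$.

**Lemma A.4.** Suppose that $K(u,v),K(u,w)\ge\tau/2$ and $\operatorname{def}(z;u,v,w)\le\xi$.

(i) If $u=(i,a)$, $v=(j,a)$ and $w=(i,b)$, then $z=(j,b)$.

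(ii) If $u,v,w$ lie in one fiber, then so does $z$.

*Proof.* (i) Let $z^*=(j,b)$. Taking $y=z^*$ gives $(1-K(z,z^*))K(u,z^*)\le\xi$. Since $K(u,z^*)\ge\tau^2/4$, we get $K(z,z^*)>1-\delta$. Thus $z=z^*$.

(ii) Taking $y=u$ gives $K(u,z)\ge\tau^2/5$. Let $\bar z$ be the projection of $z$ onto the fiber. Put $g=K(z,\bar z)$ and $A=K(v,\bar z)K(w,\bar z)$. Taking $y=\bar z$ and $y=z$ gives
$$|K(u,z)-A|\le\xi,\qquad|K(u,z)-g^2A|\le\xi.$$
Hence $(1-g^2)K(u,z)\le2\xi$, so $1-g^2\le\delta/2$. Separation forces $z=\bar z$. ∎

In case (i), the true corner has defect zero by (1). Since $8\eta\le\xi$, it is found by minimizing the observed defect.

**Step 1: the neighborhood of a root.** Fix a root $o$, and let $N=\{w\ne o:\widetilde K(o,w)\ge2\tau/3\}$. Let $Z$ consist of those $w\in N$ for which no $z$ satisfies
$$\min\{\widetilde K(o,z),\widetilde K(z,w)\}>\widetilde K(o,w)+2\eta.\tag{6}$$
Fix any grid on which (1) holds, and let $N_\ell$ be the part of $N$ in the $\ell$-fiber through $o$. If $w\in N$ differs from $o$ in both coordinates, then by $(*)$ its projection onto either fiber satisfies (6). Thus $Z\subseteq N_1\cup N_2$, which gives a 2-coloring of $Z$.

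This coloring determines $N_1$ and $N_2$. We claim that $w\in N\setminus Z$ differs from $o$ in coordinate $\ell$ if and only if some $x\in N_\ell$ satisfies
$$\min\{\widetilde K(o,x),\widetilde K(x,w)\}>\widetilde K(o,w).\tag{7}$$
There are three cases.

- If $w$ differs from $o$ in both coordinates, take $x$ to be its projection onto the $\ell$-fiber.
- If $w\in N_\ell$, take the projection of a node $z$ satisfying (6). This lowers neither true overlap, so (7) holds, and (7) implies $x\in N$.
- If $w$ agrees with $o$ in coordinate $\ell$, then $K(x,w)\le(1-\delta)K(o,w)$ for every $x\in N_\ell$. So (7) fails by $(*)$.

We can therefore classify all of $N$ in decreasing order of $\widetilde K(o,\cdot)$.

**Step 2: propagation.** Write $o=(i_0,a_0)$. For $u=(i,a_0)$, let $N_2(u)=\{(i,b):(i_0,b)\in N_2\}$. Suppose this set is known, and let $v$ satisfy $\widetilde K(u,v)\ge5\tau/6$. We claim that $v$ lies in the 1-fiber through $o$ exactly when
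$$\widetilde K(x,v)<\widetilde K(u,v)\qquad\text{for all }x\in N_2(u).$$
If $v$ lies in that fiber, this follows from $(*)$. If $v=(j,b)$ with $b\ne a_0$, then $K_2(a_0,b)\ge K(u,v)\ge3\tau/4$. So $x=(i,b)$ belongs to $N_2(u)$, and it violates the inequality by $(*)$.

When $v$ passes the test, Lemma A.4(i) computes $N_2(v)$ from $N_2(u)$. The first factor is $\tau$-connected, so this search finds the whole 1-fiber through $o$. It also gives a spanning tree of the fiber with overlaps at least $\tau/2$. Find the 2-fiber in the same way.

Now let $i$ and $a$ be the parents of $j$ and $b$ in the two trees. Lemma A.4(i) finds $(j,b)$ from $(i,a)$, $(j,a)$ and $(i,b)$. By induction, the coloring of $Z$ determines the whole grid in polynomial time. A coloring for which this procedure does not produce a bijection is discarded.

So far we have used only $\eta\le\delta\tau^2/240$. Trying all $2^{|Z|}$ colorings proves the last sentence of the theorem.

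**Step 3: at most $p$ colorings.** Given distinct $x_1,\dots,x_k\in Z$, we find at least two of them that have the same color in every grid satisfying (1).

Put $x_\emptyset=o$ and $x_{\{s\}}=x_s$. Process the sets $X\subseteq[k]$ with $|X|\ge2$ in increasing order of size. Choose as $x_X$ any node $z$ such that, for all distinct $s,s'\in X$,
$$\widetilde K(z,x_{X-s})\ge\tfrac23\tau-2\eta(|X|-1),\qquad \widetilde{\operatorname{def}}(z;x_{X-s-s'},x_{X-s},x_{X-s'})\le8\eta|X|.\tag{8}$$
Here $\widetilde{\operatorname{def}}$ is the observed defect, and $X-s$ is $X$ with $s$ removed. Stop if there is no such node. The first inequality also holds for singletons. Since $12\eta k=\xi$, the true overlaps in (8) are at least $\tau/2$ and the true defects are at most $\xi$.

Fix any grid satisfying (1), and let $X_1$ and $X_2$ be the parts of $X$ of colors 1 and 2. We claim that every constructed node satisfies
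$$x_X=(\text{first coordinate of }x_{X_1},\ \text{second coordinate of }x_{X_2}).\tag{9}$$
This follows by induction. Use Lemma A.4(ii) if $X$ has one color. Otherwise use Lemma A.4(i) with $s$ and $s'$ of different colors.

Next, the construction cannot stop at a set $X$ that has both colors. To see this, take $z$ to be the right side of (9).

- For $s\in X_\ell$, the true overlap in (8) equals the corresponding overlap for $X_\ell$. Their observed values differ by at most $2\eta$.
- For $s,s'\in X_\ell$, the true defect equals the corresponding defect for $X_\ell$. Their observed values differ by at most $8\eta$.
- For $s,s'$ of different colors, the true defect is zero.

Since $|X_\ell|\le|X|-1$, the node $z$ satisfies (8). So if the construction stops at $X$, then $X$ has one color in every grid.

If the construction never stops, then $2^k>p$ gives distinct sets $X,X'$ with $x_X=x_{X'}$. Choose them with $|X\cup X'|$ minimal. This size is at least two, since $x_s\ne o$. By (9), $x_{X_1}=x_{X_1'}$ and $x_{X_2}=x_{X_2'}$. If $X\cup X'$ had both colors, one of these equalities would be a smaller coincidence between distinct sets. So $X\cup X'$ has one color in every grid.

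Start with the partition of $Z$ into singletons. While it has at least $k$ parts, apply this construction to representatives of $k$ parts, and merge the parts found to have one color. Each round examines at most $2^k\le2p$ sets. At the end there are at most $\log_2p$ parts, and hence at most $p$ colorings to try. ∎

**Proof of Corollary 4.3.** Each normalized row changes by at most $\eta/2$, so each overlap changes by at most $\eta$. The list therefore contains a valid arrangement. By the Lipschitz bound for (3), its fit is within $3\|H-W\|_1$ of $W$. Return the fit closest to $H$. ∎

### A.3 Proof of Theorem 4.4

Constants depend only on $d$. They are chosen so that the finitely many failure probabilities below sum to at most $0.01$. Split the signals into four independent batches, and write $n$ for the batch size. We use two known results.

**Support recovery** (Kelner et al., 2020). Let $\Theta$ be a positive definite matrix of size at most $p$. Suppose its off-diagonal entries are nonpositive, at most $d$ of them per row are nonzero, and these satisfy $|\Theta_{uv}|\ge\kappa\sqrt{\Theta_{uu}\Theta_{vv}}$. Then the support of $\Theta$ can be recovered in polynomial time, with probability $0.999$, from $C(d,\kappa)\log p$ samples of $\mathcal N(0,\Theta^{-1})$.

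**Inverse Wishart estimates** (Muirhead, 1982; von Rosen, 1988). Let $y_1,\dots,y_n\sim\mathcal N(0,\Theta^{-1})$ be independent in dimension $q$, with $n\ge2q+6$. Then $\widehat\Theta=(n-q-1)(\sum_jy_jy_j^{\mathsf T})^{-1}$ is unbiased for $\Theta$. For $\Theta=I$ and symmetric $B$,
$$\operatorname{Var}\langle B,\widehat\Theta\rangle=\frac{2(\operatorname{Tr}B)^2+2(n-q-1)\|B\|_F^2}{(n-q)(n-q-3)}.$$
For general $\Theta$ and fixed $f\ne0$, the ratio $(n-q-1)f^{\mathsf T}\Theta f/f^{\mathsf T}\widehat\Theta f$ has the law $\chi^2_{n-q+1}$.

By rescaling, chi-square concentration and polarization, these facts give
$$\operatorname{Var}\langle B,\widehat\Theta\rangle\le C\|\Theta\|_2^2\|B\|_F^2/n,\tag{10}$$
$$|f^{\mathsf T}(\widehat\Theta-\Theta)g|\le C\|\Theta\|_2\|f\|\|g\|\sqrt{t/n}.\tag{11}$$
For fixed $f,g$ and $1\le t\le cn$, the second bound holds with probability at least $1-4e^{-t}$.

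Call a symmetric estimator $\overline W$ an *$s$-pilot* if it is unbiased for $W$ and $\operatorname{Var}\langle B,\overline W\rangle\le s^2\|B\|_F^2$ for every $B$.

**The sparse pilot and list.** For a node $o$, the differences $x(u)-x(o)$ have precision matrix $L$ with row and column $o$ deleted. Support recovery applies with $\kappa=d^{-3}$. Using three choices of $o$, the first batch recovers every edge.

For each node $u$, let $J_u$ have the columns $\mathbf e_u-\mathbf e_v$, where $v$ ranges over the neighbors of $u$. The vector $J_u^{\mathsf T}x$ has covariance
$$\Sigma_u=J_u^{\mathsf T}L^\dagger J_u\succeq I/(2d^2).$$
Let $w_u$ list the weights at $u$. Then $J_uw_u=L\mathbf e_u$, so $\Sigma_uw_u=\mathbf 1$. Estimate $w_u$ by $\widehat\Theta_u\mathbf 1$, where $\widehat\Theta_u$ is the inverse Wishart estimate of $\Sigma_u^{-1}$. Symmetrize the resulting matrix.

We claim that this is an $s$-pilot with $s^2=C/n$. Write $x=(L^\dagger)^{1/2}g$, with $g$ standard Gaussian. The estimate at $u$ depends on each sample only through $P_ug$, where
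$$P_u=(L^\dagger)^{1/2}J_u\Sigma_u^{-1}J_u^{\mathsf T}(L^\dagger)^{1/2}$$
is an orthogonal projection. Since $\sum_uJ_uJ_u^{\mathsf T}\preceq2dL$, we have $\sum_uP_u\preceq4d^3I$. The same bound holds for the projections acting on all $n$ samples together.

Let $f_u$ be square-integrable functions of $P_ug$. For $j\ge1$, the degree-$j$ Hermite coefficient tensor $h_u$ of $f_u$ lies in the range of $P_u^{\otimes j}$, and $P_u^{\otimes j}\preceq P_u\otimes I$. Hence $\|\sum_uh_u\|^2\le4d^3\sum_u\|h_u\|^2$. Summing over $j$ gives
$$\operatorname{Var}\sum_uf_u\le4d^3\sum_u\operatorname{Var}f_u.$$
Together with (10), this proves the claim.

By (11), the pilot from the second batch has entrywise error at most $C\sqrt{\log p/n}$. The hypotheses of (a) imply $d^{-6}$-connectivity, because any two nodes are joined by an even walk in $M$. The last sentence of Theorem 4.2 now gives a list of constant size. Discard the arrangements under which the recovered edge set is not a product.

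**The dense pilot and list.** Apply the inverse Wishart estimator on $\mathbf 1^\perp$, with $\Theta=L$ and $\|L\|_2\le2p$. Its negated off-diagonal part is an $s$-pilot with $s^2=Cp^2/n$.

Let $\overline W$ and $\overline W'$ be the pilots from the first two batches, and put $\sigma=Cp\sqrt{\log p/n}$. By (11) and a union bound, $\|\overline W'_v\|\le\sqrt p(1+\sigma)$ for all $v$. Write
$$\langle\overline W_u,\overline W'_v\rangle-\langle W_u,W_v\rangle=\langle W_u,\overline W'_v-W_v\rangle+\langle\overline W_u-W_u,\overline W'_v\rangle.$$
Apply (11) to both terms, conditioning on $\overline W'$ in the second. For all $u,v$, including $u=v$, the error is at most $\sigma\sqrt p\,(2+\sigma)$.

When $n\ge Cp^{3/2}\log^2p$, this error is at most $cp/\log p$, where $c$ can be made arbitrarily small. Since $\|W_u\|^2\ge p/d^2$, symmetrizing and normalizing these inner products gives overlaps accurate enough for Theorem 4.2. We obtain a list of size at most $p$.

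**Fitting.** Fit the pilot from the third batch under every listed arrangement. Consider a valid arrangement. In the sparse case, let $m_\ell\le dp_\ell$ be the number of nonzero entries of $W_\ell$. In the dense case, let $m_\ell=p_\ell(p_\ell-1)$. In both cases $s^2\le c\min(m_1,m_2)$, with $c$ as small as needed.

For the Kronecker product, the matrix in (3) is supported on an $m_1\times m_2$ block. Its mean $R^*$ has rank one, entries at most $d$ and total $T^*\ge m_1m_2/d$. Its row and column sums satisfy
$$\|r^*\|\le d\sqrt{m_1}\,m_2,\qquad\|c^*\|\le d\,m_1\sqrt{m_2}.$$
By the pilot property and Markov's inequality,
$$\|r-r^*\|,\ \|c-c^*\|,\ |T-T^*|\ \le\ Cs\sqrt{m_1m_2}.$$
Taking positive parts preserves the first two bounds, and $T\ge T^*/2$. Now
$$\widehat R-R^*=\frac{(r-r^*)c^{*\mathsf T}+r^*(c-c^*)^{\mathsf T}+(r-r^*)(c-c^*)^{\mathsf T}+(T^*-T)R^*}{T}.$$
The Frobenius error is therefore at most $C(s\sqrt{m_1}+s\sqrt{m_2}+s^2+s)\le Cs\sqrt{m_1+m_2}$.

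For the sparse strong product, the averages (2) have errors at most $Cs\sqrt{m_1/p_2}$ and $Cs\sqrt{m_2/p_1}$. Since $\|M_\ell\|_F^2\le Cp_\ell$, expanding the product gives the same bound.

**Selection.** Let $\widehat W^{(1)},\dots,\widehat W^{(m)}$ be the fits, and put $a_j=\|\widehat W^{(j)}-W\|_F$. Choose the fit nearest in Frobenius norm to the pilot $\overline W$ from the fourth batch. By Chebyshev's inequality and a union bound,
$$|\langle\widehat W^{(j)}-W,\overline W-W\rangle|\le ta_j\qquad\text{for all }j,\text{ where }t=Cs\sqrt m.$$
If $j$ is chosen and $j_0$ is valid, then $a_j^2-2ta_j\le a_{j_0}^2+2ta_{j_0}$. Thus
$$a_j\le a_{j_0}+2t\le Cs\sqrt{m_1+m_2+m}.$$

In the sparse case this is at most $C\sqrt{(p_1+p_2)/n}$. Every fit is supported on the true edges, so the Laplacian error is at most $\sqrt{d+1}$ times as large. This proves (a).

In the dense case the bound is $Cp^{3/2}/\sqrt n$, while $\|W\|_F\ge p/d$. This proves (b).

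For (c), the construction of the sparse pilot did not use product structure. Its positive part has expected $\ell_1$ distance at most $Cp/\sqrt n$ from $H$. Apply Theorem 4.1 to it, and use Markov's inequality and the triangle inequality. ∎

### A.4 Proof of Proposition 4.5

For connected graphs, the symmetrized Kullback–Leibler divergence of one signal is
$$\tfrac12\operatorname{Tr}\big((L-L')L'^\dagger(L-L')L^\dagger\big)\le\frac{\|L-L'\|_F^2}{2\lambda_2(L)\lambda_2(L')}.$$
The mutual information $\mathcal I$ between the graph and the signals is at most $n$ times the mean of this bound over two independent graphs. We use Fano's inequality in the following form. If every ball of a given radius has prior mass at most $\rho$, then every estimator achieves that radius with probability at most $(\mathcal I+\log2)/\log(1/\rho)$.

(a) Here $\mathcal I\le Cnp$. Fix a matching of $m=\lfloor p/(4d)\rfloor$ edges in $W^0$, which exists by (A1) and connectivity. For small $c$, two relabelings in a common ball of radius $c\sqrt p$ differ in at most $m/2$ edges. Fix one relabeling in the ball, with edge set $E'$.

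A random relabeling lies in the ball only if it maps at least half of the matching into $E'$. Reveal the images of the matching edges one at a time. Each lands in $E'$ with conditional probability at most $C/p$. Hence $\rho\le2^m(C/p)^{m/2}$, and $\log(1/\rho)\ge c'p\log p$.

(b) Assume $p_1\ge p_2$. Multiply each of the $m\asymp p_1$ edge weights of the first factor independently by $1$ or $1+\epsilon$, with equal probabilities, where $\epsilon=c_0/\sqrt{np_2}$. This does not decrease $\lambda_2$. If $W^0$ has no twins and $c_0$ is small, all these graphs satisfy (A1)–(A3) with parameter $2d$.

Two graphs that differ in $h$ factor edges have $\|L-L'\|_F^2\asymp hp_2\epsilon^2$. Thus $\mathcal I\le Cc_0^2m$. For small $c$, a ball of radius $c\sqrt{(p_1+p_2)/n}$ has Hamming diameter at most $m/4$. Hoeffding's inequality gives $\rho\le e^{-m/8}$. Take $c_0$ small.

(c) Here $\lambda_2\ge p/2$ and $\mathbb E\|L-L'\|_F^2\le Cp^2$, so $\mathcal I\le Cn$. For small $c$, Hoeffding's inequality gives $\rho\le e^{-c'p^2}$ for balls of radius $cp$ in the adjacency matrix. Since $\|W\|_F\le p$, the claim follows. ∎
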